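# When more storage burns more fuel: safe power sharing in microgrids with saturating droop control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturating droop control with constant setpoints is known to be optimal in a class of islanded microgrids whose storage units are scaled copies of one another. This paper asks what happens when a different unit is connected. We consider lossless storage on a single bus and always-on generators with a common fuel cost. The new unit can raise fuel consumption in every period of a periodic scenario. Under linear droop, it can remove almost half of the storage throughput, but never more than half. For one unit added to a synchronized fleet with the same ratio of charging to discharging power, we find the exact worst-case loss as a function of the gain mismatch. We also determine all continuous, memoryless local droop laws under which adding a unit to a fleet that was started empty never increases the cost, for all unit sizes and sampling times. If all units have the same ratio of charging to discharging power, these are exactly the laws that share power in proportion to rated power. If two ratios are admitted, no such law exists.

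**Keywords:** Operation control, droop control, energy storage, microgrids.

## I. Introduction

Islanded microgrids often grow by one storage unit at a time. Droop control makes this easy, since each unit responds only to the frequency and to its own state. The classical tuning shares power in proportion to the ratings [1], [2]. For storage, gains that depend on the state of charge have also been proposed [3]. Whatever the tuning, an operator expects that an additional lossless battery will not increase the fuel bill. A prescient controller meets this expectation because it can leave the battery idle. A droop-controlled battery, however, starts to take energy from the other units as soon as it is connected.

Work on heterogeneous storage has concentrated on the dispatch of a given fleet. For pure discharge, a greedy rule is optimal in every scenario, and a single curve describes what the fleet can deliver [4], [5]. With recharging, causal dispatch generally falls short of prescient dispatch [6]. Hanser [7] compares several dispatch rules numerically, including sharing by rated power, and computes capacity credits for added units.

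The closest work is that of Pratap, Hofmann and Hans [8], which builds on [9]. They place the droop regions of renewable, storage and conventional units side by side. They then prove that constant setpoints are optimal in every scenario if the generators are always on and the storage fleet is *synchronized*. This means that all gains, limits and initial energies are multiples of those of one prototype. A single purchase can end this property, which leads to our question: *can an additional battery make this controller worse, and which droop laws rule that out?*

For the always-on, lossless model of [8], we obtain the following answers.

1. Suppose that all units have the same ratio of charging to discharging power and share by rated power. Then adding units to a fleet that was started empty never increases the cost, whatever their capacities and stored energies (Proposition 1). A single curve decides whether one such initially empty fleet is at least as good as another in all scenarios, including those with recharging, and for all sampling times (Proposition 2).
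2. No other continuous, memoryless local law gives this guarantee for all unit sizes and sampling times. If two ratios of charging to discharging power are admitted, no law gives it (Proposition 3).
3. With linear droop and arbitrary gains, added storage removes at most half of the throughput. Suppose one unit with the same power ratio joins a synchronized fleet, and its gain per rated power is $\kappa\ge1$ times that of the fleet. Then the worst-case fraction lost is exactly $\frac12(1-\kappa^{-1/2})^2$, and periodic scenarios approach it (Proposition 4).

To our knowledge, these results are new. The question is analogous to Belady's anomaly in paging [10], which stack algorithms avoid [11]. Sharing through a common parameter is known in fair division as a parametric rule [12]. Two further ideas are borrowed and credited where they are used.

Section II gives the model and Section III the problem. Section IV contains the results and their proofs, and Section V works through an example.

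## II. Microgrid model with heterogeneous storage

We use the steady-state, single-bus model of [8] with lossless storage. All generators are switched on and have the same fuel cost. The storage units need not be synchronized.

### A. Preliminaries

The projection of $z$ onto $[a,b]$ is $\operatorname{sat}(a,z,b)$, and $(z)_+=\max(z,0)$. Vector inequalities hold elementwise. A superscript $+$ marks a value after one time step. When two fleets are compared, a prime marks the second or enlarged one.

### B. Model

Storage unit $i$ has discharging limit $P_i>0$, charging limit $Q_i>0$ and capacity $E_i>0$. With sampling time $T_s$ and frequency deviation $\rho$, its energy $x_i\in[0,E_i]$ and output power $p_i$ satisfy

$$
x_i^+=x_i-T_sp_i,\qquad
p_i=\operatorname{sat}\Big(\frac{x_i-E_i}{T_s},\,f_i(x_i,\rho),\,\frac{x_i}{T_s}\Big). \tag{1}
$$

Here $\rho$ is clipped to the band $[\rho^{\min},\rho^{\max}]$ reserved for storage, whose endpoints may be infinite. The droop function $f_i$ is continuous and nondecreasing in $\rho$. It equals $-Q_i$ at $\rho^{\min}$ and $P_i$ at $\rho^{\max}$. This class admits dead bands and state-dependent gains and setpoints. The controller of [8] is the case of *linear droop*,

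$$
f_i=\operatorname{sat}(-Q_i,\chi_i\rho,P_i),\qquad \chi_i>0, \tag{2}
$$

for which every sufficiently wide band gives the same powers.

Let $d(k)$ be the load minus the available renewable power and the minimum conventional power. Under the setpoints of [8], generators and renewables respond only outside the storage band. The power balance therefore reads

$$
\sum_i p_i+r=d,\qquad r>0\Rightarrow\rho=\rho^{\max},\qquad r<0\Rightarrow\rho=\rho^{\min}. \tag{3}
$$

A positive residual $r$ is additional conventional power, and a negative one is curtailment. By continuity and monotonicity, (1) and (3) determine the powers uniquely. Their sum is

$$
\pi=\operatorname{sat}\Big(-\sum_i\min\big(Q_i,\tfrac{E_i-x_i}{T_s}\big),\ d,\ \sum_i\min\big(P_i,\tfrac{x_i}{T_s}\big)\Big), \tag{4}
$$

which lies between $0$ and $d$. Under linear droop, each $p_i$ and $r$ also lie between $0$ and $d$.

A *scenario* is any finite real sequence $d$. Generators and renewables are taken large enough to realize it. A fleet *serves* $d$ if $r\equiv0$.

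The model is invariant under replacing $x_i$ by $E_i-x_i$, exchanging $P_i$ and $Q_i$, and reversing the signs of $p,d,r,\rho$. We refer to this as *mirroring*.

## III. Safe storage expansion problem

### A. Operating cost

Let $e_{\rm out}=T_s\sum_k(\pi(k))_+$ and $e_{\rm in}=T_s\sum_k(-\pi(k))_+$ be the energies delivered and absorbed by the fleet. The cost in [8] weights conventional power by $C_t$ and storage power by $C_s$. We assume $0<C_s<C_t$, as in the case study there. The additional conventional energy is $T_s\sum_k(d(k))_+-e_{\rm out}$, so the cost is

$$
J=J_0-\frac{(C_t-C_s)\,e_{\rm out}+C_s\,e_{\rm in}}{T_s}, \tag{5}
$$

where $J_0$ is the cost without storage. A fleet that serves a scenario is thus strictly cheaper than one that does not.

We call $\Theta=e_{\rm in}+e_{\rm out}$ the *throughput*. Since $|e_{\rm in}-e_{\rm out}|\le\sum_iE_i$, the saving $J_0-J$ equals $C_t\Theta/(2T_s)$ up to a term that is bounded independently of the horizon.

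### B. Safe local laws

A *local law* assigns a droop function to every triple $(P,Q,E)$ in a catalog of units. The assignment does not depend on the other units or on the order of installation.

A law is *safe* if the following holds for every $T_s>0$. Start any fleet empty and run it through any scenario, possibly of length zero. Then connecting one more unit, with any stored energy, does not increase the cost of any subsequent scenario.

**Problem 1 (Safe storage expansion).** *Find all safe local laws. For linear droop, determine how much throughput an added unit can remove.*

The prescient cost cannot rise when a unit is added. Any increase in $J$ is therefore also a lower bound on the regret of the enlarged microgrid in the sense of [8].

## IV. Solution approach

We first show that sharing by rated power is safe and then that nothing else is. Afterwards we quantify the loss for other gains.

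### A. Reduction to served scenarios

The first lemma applies the principle that order-preserving, conservative maps are $\ell^1$ contractions [13]. Related monotonicity properties of saturating droop appear in [9].

**Lemma 1.** *Consider a fleet with linear droop and a fixed initial state. If $\tilde d(k)$ lies between $0$ and $d(k)$ for all $k$, then for $e\in\{e_{\rm in},e_{\rm out}\}$,*

$$
0\le e(d)-e(\tilde d)\le T_s\sum_k|d(k)-\tilde d(k)|.
$$

*Proof:* In one step, $x\le\tilde x$ and $d\ge\tilde d$ imply $x^+\le\tilde x^+$. For $\rho\ge\tilde\rho$, this follows from $x_i^+=\operatorname{sat}(0,x_i-T_sf_i(\rho),E_i)$. For $\rho<\tilde\rho$, we have $p\le\tilde p$ and $r\le0\le\tilde r$, so (3) forces $p=\tilde p$.

It suffices to change one entry of the scenario. By mirroring, let this entry satisfy $d(k)\ge\tilde d(k)\ge0$. In step $k$, the fleet driven by $d$ delivers an additional energy $\eta\in[0,T_s(d(k)-\tilde d(k))]$. Afterwards $x\le\tilde x$, and hence $\pi\le\tilde\pi$ by (4). In the later steps it therefore delivers some $\eta_1\ge0$ less and absorbs some $\eta_2\ge0$ more. The final gap in total energy is $\eta-\eta_1-\eta_2\ge0$. Thus the changes $\eta-\eta_1$ in $e_{\rm out}$ and $\eta_2$ in $e_{\rm in}$ both lie in $[0,\eta]$. ∎

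A fleet behaves in the same way under $d$ as under its own total power $\tilde d=\pi$, which it serves. Suppose a second fleet with linear droop serves every scenario that the first one serves. By Lemma 1, it then has $e'_{\rm in}\ge e_{\rm in}$ and $e'_{\rm out}\ge e_{\rm out}$ in all scenarios.

### B. Sharing by rated power

For linear droop, put $z_i=x_i/\chi_i$ and $h_i=(E_i-x_i)/\chi_i$, and define

$$
Y_i=\sum_j\chi_j\min(z_j,z_i),\qquad H_i=\sum_j\chi_j\min(h_j,h_i),\qquad W(e)=\sum_{j:\,H_j>e}\chi_j .
$$

If power limits are ignored, the fleet delivers $Y_i$ before unit $i$ is empty and absorbs $H_i$ before it is full. A charging step with $\chi_j|\rho|\le Q_j$ for all $j$ raises each $z_j$ by $\min(\theta,h_j)$, where $\theta=-T_s\rho$.

**Lemma 2.** *Let such a step absorb the energy $\delta$. Then:*

1. *$H_i^+=(H_i-\delta)_+$.*
2. *If $\theta\le h_i$, then $Y_i^+\ge Y_i+\delta$.*
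3. *The least $\theta$ that absorbs a given $\delta\le\max_jH_j$ is $\int_0^\delta \mathrm{d}e/W(e)$.*

*Proof:* Let $A(\theta)=\sum_j\chi_j\min(\theta,h_j)$, so that $\delta=A(\theta)$ and $H_i=A(h_i)$. If $\theta\ge h_i$, both sides of 1) vanish. If $\theta\le h_i$, then $\min(h_j,h_i)$ falls by exactly $\min(\theta,h_j)$, while $\min(z_j,z_i)$ rises by at least this amount. This gives 1) and 2). On $[0,\max_jh_j)$, the function $A$ is strictly increasing with right derivative $\sum_{j:h_j>\theta}\chi_j=W(A(\theta))$. This gives 3). ∎

A fleet uses *rated sharing* if it has linear droop, $Q_i=\lambda P_i$ with a common $\lambda$, and gains proportional to $P_i$. We rescale $\rho$ so that $\chi_i=P_i$, and write $\tau_i=E_i/P_i$.

The state of such a fleet is *nested* if $\tau_i\le\tau_j$ implies $z_i\le z_j$ and $h_i\le h_j$. Empty and full fleets are nested. Every update has the form $z_i^+=\operatorname{sat}(0,z_i+\theta,\tau_i)$ with a common $\theta\in[-T_s,\lambda T_s]$. It therefore preserves nestedness, even when other units are connected. In a nested state,

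$$
Y_i+H_i=\Omega_i:=\sum_jP_j\min(\tau_j,\tau_i). \tag{6}
$$

The update of $z_i$ is the stop operator of hysteresis theory, and the $\Omega_i$ are the thresholds that arise when a Prandtl–Ishlinskii operator is inverted [14]. This analogy suggested the variables above.

**Proposition 1.** *Let the installed fleet use rated sharing and be in a nested state. Connect any number of units with linear droop, arbitrary capacities and stored energies, and gains $\chi_j\le\min(P_j,Q_j/\lambda)$. Then in every scenario*

$$
e'_{\rm out}\ge e_{\rm out},\qquad e'_{\rm in}\ge e_{\rm in},\qquad J'\le J .
$$

*Proof:* Let the installed fleet serve $d$. We show by induction that the enlarged fleet serves $d$ and that

$$
Y_i'\ge Y_i,\qquad H_i'\ge H_i\qquad\text{for every installed unit } i. \tag{7}
$$

Initially (7) holds, because the primed sums only have additional nonnegative terms.

Consider a charging step with $\delta=-T_sd(k)$. The installed fleet absorbs $\delta$ with some $\theta\le\lambda T_s$. By (7), $W'\ge W$ and $\delta\le\max_jH'_j$. By Lemma 2.3, the enlarged fleet absorbs $\delta$ with some $\theta'\le\theta$. At $\rho=-\theta'/T_s$ no power limit is exceeded, so these are its actual powers and it serves the step.

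Lemma 2.1 preserves $H_i'\ge H_i$. Together with (6), it also gives

$$
Y_i^+=\min(\Omega_i,Y_i+\delta).
$$

If $\theta'\le h_i'$, Lemma 2.2 yields $Y_i'^+\ge Y_i'+\delta\ge Y_i^+$. Otherwise unit $i$ ends the step full. The installed units remain nested inside the enlarged fleet, so by (6) their terms alone contribute $\Omega_i$ to $Y_i'^+$. Hence (7) holds in both cases.

Discharging steps are the mirror image, with $\theta\le T_s$ and $\chi_j\le P_j$. Lemma 1 and (5) complete the proof. ∎

The proposition applies to a later expansion as soon as the enlarged fleet uses rated sharing and is nested, for example after it has once been full.

### C. Comparison of fleets

For a fleet with rated sharing, define

$$
V(e)=\sum_{i:\,\Omega_i>e}P_i,\qquad e\ge0 .
$$

If the full fleet is discharged at maximum power in continuous time, $V(e)$ is its power after delivering the energy $e$. This one test decides comparisons in all scenarios.

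**Proposition 2.** *Consider two initially empty fleets with rated sharing and the same $\lambda$. Then $J'\le J$ for all sampling times and all scenarios if and only if $V'\ge V$.*

*Proof:* Let $V'\ge V$ and let the first fleet serve $d$. For each $\Omega\ge0$, start from $y(\Omega)=0$ and set

$$
y^+(\Omega)=\operatorname{sat}(0,\,y(\Omega)-T_sd,\,\Omega).
$$

By induction, $y(\Omega)$ and $\Omega-y(\Omega)$ are continuous and nondecreasing in $\Omega$. As long as a fleet serves $d$, Lemma 2.1, its mirror image and (6) give $Y_i=y(\Omega_i)$ and $H_i=\Omega_i-y(\Omega_i)$.

For $e\ge0$, the set $\{\Omega:\Omega-y(\Omega)>e\}$ is an interval $(e^*,\infty)$ that does not depend on the fleet. Hence

$$
W(e)=V(e^*)\le V'(e^*)=W'(e).
$$

By Lemma 2.3, the second fleet serves the next step if it is a charging step. For a discharging step, use the possibly empty set $\{\Omega:y(\Omega)>e\}$ instead. So the second fleet serves $d$, and Lemma 1 gives $J'\le J$ in all scenarios.

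Conversely, let $V'(e)<V(e)$. Choose $T_s$ so small that both functions are constant on $[e,e+\lambda T_sV(e)]$. Supply the energy $e$ at a power of at most $\lambda\min_iP_i$, and then apply one step with $d=-\lambda V(e)$. By Lemma 2, the first fleet serves this scenario. The second either fails earlier or absorbs at most $\lambda T_sV'(e)$ in the last step. Thus $J'>J$. ∎

Enlarging a capacity never lowers $V$. In the discharge test, the power is then at least as high at every time, and each energy level is reached no later.

Raising a power rating together with its gain can lower $V$. For units $(P,E)=(1,1)$ and $(1,3)$, we have $V=2$ on $[0,2)$. After the first unit is upgraded to $(2,1)$, we have $V'=1$ on $[1.5,2)$.

### D. Characterization of safe laws

We return to general droop functions. In this subsection, $z=x/P$ and $\tau=E/P$, and $g_a(z,\rho)=f_a(P_az,\rho)/P_a$ is the normalized droop function of unit $a$. The idea is that a unit which gains discharge time faster than its neighbors holds energy that it cannot release during the next peak.

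**Lemma 3.** *Let $a,b$ be units under a safe law, and let $0<z^*<\min(\tau_a,\tau_b)$. If $-Q_a/P_a<g_a(z^*,\rho^*)<1$, then $g_a(z^*,\rho^*)\le g_b(z^*,\rho^*)$.*

*Proof: Step 1.* Start $a$ and $b$ empty and drive both through (1) with the same finite sequence of frequencies. Suppose that $a$ never becomes full, and that $p_ap_b\le0$ whenever $p_a\in\{-Q_a,P_a\}$. We claim that at the end

$$
z_b\le z_a+T_s. \tag{8}
$$

Consider the scenario $d=mp_a+p_b$. A fleet of $m$ copies of $a$ and one copy of $b$ serves it with the given frequencies. For large $m$, the $m$ copies also serve it alone, since the power $p_a+p_b/m$ and the energy $x_a+x_b/m$ respect the limits of $a$ in every step.

Using the final states, put $\ell=\lfloor z_a/T_s\rfloor+1$ and append $\ell$ steps with

$$
d=\frac{mx_a+x_b}{\ell T_s}.
$$

For large $m$ this is below $mP_a$, so the $m$ copies alone still serve the scenario. By safety, the enlarged fleet serves it too and therefore ends empty. Unit $b$ thus releases $x_b$ within $\ell$ steps. This gives $z_b\le\ell T_s$ and proves (8).

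*Step 2.* Suppose that $g_a(z^*,\rho^*)>g_b(z^*,\rho^*)$. By continuity, there are $c,\eta>0$ such that $Z=[z^*-2\eta,z^*+2\eta]$ lies in $(0,\min(\tau_a,\tau_b))$ and, for all $z,\hat z\in Z$,

$$
-Q_a/P_a<g_a(z,\rho^*)<1,\qquad g_a(z,\rho^*)-g_b(\hat z,\rho^*)\ge c .
$$

Let $\Lambda=\max(1,Q_a/P_a,Q_b/P_b)$ and $\sigma=\frac12\min(Q_a/P_a,Q_b/P_b)$, and take $T_s\le\eta/\Lambda$.

Start both units empty. Until $\max(z_a,z_b)\ge z^*$, choose $\rho$ in each step so that $z_a+z_b$ rises by exactly $\sigma T_s$. Such a $\rho$ exists by the intermediate value theorem. If either unit is at a power limit in such a step, the other moves in the opposite direction. So (8) applies in both orders and gives $|z_a-z_b|\le T_s$. Both states therefore end this phase within $\eta$ of $z^*$.

Now hold $\rho^*$ for $\lfloor\eta/(\Lambda T_s)\rfloor$ steps. Both states remain in $Z$, unit $a$ stays off its power limits, and at the end

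$$
z_b-z_a\ge c\,(\eta/\Lambda-T_s)-T_s .
$$

For small $T_s$, this contradicts (8). ∎

The proof uses safety only to conclude that a served scenario remains served. Since a full fleet is reachable from an empty one, the mirror image of Lemma 3 also holds. It states that $f_a/Q_a\ge f_b/Q_b$ at interior states with $(E_a-x_a)/Q_a=(E_b-x_b)/Q_b$, provided that $-Q_a<f_a<P_a$.

**Proposition 3.** *Let the catalog consist of all units with $Q=\lambda P$, for a fixed $\lambda>0$. A local law is safe if and only if there is a single function $v$ such that every unit, in every state, has*

$$
f(x,\rho)=P\,v(\rho). \tag{9}
$$

*Every such law produces the same powers as rated sharing. If the catalog contains all units of two different ratios $Q/P$, no local law is safe.*

*Proof:* Under (9), taking $v(\rho)\in[-\lambda,1]$ as the frequency variable gives rated sharing. States reached from the empty state are nested, so Proposition 1 gives safety.

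Conversely, let the law be safe. Suppose that $g_a(z,\rho)>g_b(z,\rho)$ for some $0<z<\min(\tau_a,\tau_b)$. Lower $\rho$, if necessary, until $g_a$ lies strictly between the original value of $g_b$ and $1$. This does not increase $g_b$, so it contradicts Lemma 3. Hence there is one function $G$ with $g_a(z,\rho)=G(z,\rho)$ for all units $a$ and all $0<z<\tau_a$.

The mirrored argument gives one function $\tilde G$ with $g_a(z,\rho)=\tilde G(\tau_a-z,\rho)$. For arbitrary $z,h>0$, a unit with $\tau_a=z+h$ now shows that

$$
G(z,\rho)=\tilde G(h,\rho).
$$

Both sides therefore depend on $\rho$ alone. Continuity extends (9) to the empty and full states.

Finally, suppose that a law is safe for two ratios $\lambda_a$ and $\lambda_b$. On each class it has the form (9), with functions $v_a$ and $v_b$. Choose $\rho$ with $\max(v_a(\rho),v_b(\rho))=\frac12$. Lemma 3 gives $v_a(\rho)=v_b(\rho)=\frac12$. Its mirror image, applied in both orders, gives $v_a(\rho)/\lambda_a=v_b(\rho)/\lambda_b$. Hence $\lambda_a=\lambda_b$. ∎

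The necessity part uses only two kinds of expansion: an empty unit joins identical empty units, or a full unit joins identical full units. Within our class, any law whose normalized response depends on the capacity or the state of charge already fails one of these tests.

### E. Worst-case loss under linear droop

Proposition 3 concerns the cost over a finite horizon. For linear droop, we now show that the loss can recur indefinitely, and we find its size. A synchronized fleet acts as one unit with the summed parameters, so parts 2) and 3) below apply to the fleets of [8].

**Proposition 4.** *Let all units use linear droop.*

1. *For any installed units, added units, initial energies and scenario, $\Theta'\ge\Theta/2$.*
2. *Let unit 2 be added to unit 1, where $Q_1/P_1=Q_2/P_2$. Put $\alpha=\chi_2/(\chi_1+\chi_2)$ and $\gamma=P_2/P_1$. For any initial energies and scenario,*
$$
\Theta'\ge\Big(1-\tfrac12(\alpha-\gamma)_+\Big)\Theta . \tag{10}
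$$
3. *In 2), let $\alpha>\gamma$ and let both units start empty. For every sufficiently small $T_s$, there is a periodic scenario in which adding unit 2 raises the conventional energy in every period. The increase per period tends to $E_2$ as $T_s\to0$. If subsequently $E_1/E_2\to0$, then $\Theta'/\Theta$ tends to the factor in (10).*

*Proof of 1):* Inside the enlarged fleet, the installed units behave as they would alone under $\tilde d=d-\pi_{\rm add}$, where $\pi_{\rm add}$ is the power of the added units. This scenario lies between $0$ and $d$. Split the throughput of the enlarged fleet as $\Theta'=\Theta_{\rm inst}+\Theta_{\rm add}$. Applying Lemma 1 to both $e_{\rm in}$ and $e_{\rm out}$ gives

$$
\Theta\le\Theta_{\rm inst}+2\Theta_{\rm add}\le2\Theta' .
$$

*Proof of 2):* By Lemma 1, we may assume that unit 1 alone serves $d$, so that $-Q_1\le d\le P_1$. Let $y$ be its energy when it operates alone. Let $x_1,x_2,p_1,p_2,r$ refer to the enlarged fleet, and put $\mu=\min(\alpha,\gamma)$. We use two facts and their mirror images.

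(a) *If $d<0$ and unit 1 does not end the step full, then $r=0$ and $|p_2|\le\alpha|d|$.* If $|p_1|=Q_1$, then $p_2=r=0$. Otherwise $|p_1|=\chi_1|\rho|<Q_1$, so $r=0$ and $|p_2|\le\chi_2|p_1|/\chi_1$.

(b) *If $d>0$ and unit 2 does not end the step empty, then $p_2\ge\mu d$.* If $p_2=P_2$, then $p_2\ge\gamma d$. Otherwise $p_2=\chi_2\rho<P_2$, so $r=0$, and $p_1\le\chi_1\rho$ gives $p_2\ge\alpha d$.

List the steps after which unit 1 is full or empty, and group this list into maximal runs of the same kind. Cut the horizon after the last step of each run. By (a) and its mirror image, $r=0$ after the last cut, or throughout if there is no cut.

Consider a piece $(s,t]$ that ends with $x_1(t)=0$. The other pieces are mirror images. Unit 1 is never full on $(s,t]$, so $r\ge0$ there. Also $x_1(s)\ge y(s)$, because either $s=0$ or $x_1(s)=E_1$.

Let $u$ be the last time in $[s,t]$ with $x_2(u)=0$, or $u=s$ if there is none. Comparing the energy balances of the two systems gives

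$$
T_s\sum_{s<k\le t}r(k)=y(s)-x_1(s)-y(t)+x_2(t)-x_2(s)\le x_2(t)-x_2(u)-y(t).
$$

Let $I$ and $O$ be the surplus and deficit energies of $d$ on $(u,t]$. Then $I-O=y(t)-y(u)\le y(t)$. By (a) and (b),

$$
x_2(t)-x_2(u)\le\alpha I-\mu O=\frac{\alpha-\mu}{2}(I+O)+\frac{\alpha+\mu}{2}(I-O)\le\frac{\alpha-\mu}{2}(I+O)+y(t).
$$

Summing over all pieces yields

$$
\Theta-\Theta'=T_s\sum_k|r(k)|\le\tfrac12(\alpha-\mu)\Theta,
$$

which is (10).

*Proof of 3):* Put $\varepsilon=P_1T_s$, with $T_s$ so small that $\max(P_1,Q_1)T_s\le\min(E_1,E_2)$. Define a block as follows. First supply the energy $\varepsilon$ slowly enough that no power limit is active. Then apply one step with $d=P_1$. Unit 1 alone serves this block and ends empty.

In the enlarged fleet, the units absorb $(1-\alpha)\varepsilon$ and $\alpha\varepsilon$. In the last step, unit 1 empties while unit 2 returns only $\gamma\varepsilon$. So the generators supply $(\alpha-\gamma)\varepsilon$, and the same amount remains in unit 2.

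Repeat the block $M$ times, where $M$ is the largest integer with $(M-1)(\alpha-\gamma)\varepsilon+\alpha\varepsilon\le E_2$. Unit 2 then holds

$$
F=M(\alpha-\gamma)\varepsilon\in(E_2-\alpha\varepsilon,\,E_2].
$$

Next apply $d=-(Q_1+Q_2)$ until both units are full. The throughputs up to this point are

$$
\Theta=2M\varepsilon+E_1,\qquad \Theta'=(2M\varepsilon-F)+E_1+(E_2-F).
$$

The mirrored construction returns both systems to the empty state and completes one period. As $T_s\to0$, the throughputs per period satisfy

$$
\Theta-\Theta'\to2E_2,\qquad \Theta\to\frac{4E_2}{\alpha-\gamma}+2E_1 .
$$

Over a period, $e_{\rm in}=e_{\rm out}$ in both systems. The conventional energy therefore rises by $(\Theta-\Theta')/2$, and both claims follow. ∎

Let $\kappa=(\chi_2/P_2)/(\chi_1/P_1)$ measure the gain mismatch, so that $\gamma=\alpha/(\kappa(1-\alpha))$. For $\kappa\le1$ we have $\alpha\le\gamma$, and there is no loss. For $\kappa>1$,

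$$
\alpha-\gamma=1+\frac1\kappa-(1-\alpha)-\frac{1}{\kappa(1-\alpha)}\le\big(1-\kappa^{-1/2}\big)^2,
$$

with equality at $1-\alpha=\kappa^{-1/2}$. In the setting of part 2), the worst case over unit sizes, sampling times and scenarios is therefore

$$
\sup\Big(1-\frac{\Theta'}{\Theta}\Big)=\frac12\Big(1-\frac1{\sqrt\kappa}\Big)^2 . \tag{11}
$$

Letting $\kappa\to\infty$ shows that the factor $\frac12$ in part 1) is sharp. Near $\kappa=1$, the loss is only about $(\kappa-1)^2/8$. Nevertheless, every $\kappa>1$ permits a recurring loss once the installed fleet is large enough that $1-\alpha>1/\kappa$.

## V. Case study

### A. Setup

We take the battery of [8], with $P_1=Q_1=1$ pu, $E_1=6$ pu h, $\chi_1=1$ and $T_s=15$ min. We add a long-duration unit with $P_2=Q_2=0.1$ pu and $E_2=6$ pu h. Both start empty, and the generator and renewables are sized to cover the scenario. Tuning the gains by capacity gives $\chi_2=1$, whereas rated sharing gives $\chi_2=0.1$.

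The scenario follows the construction in Proposition 4 and has a period of 180 h. It begins with 14 repetitions of $d=-0.2$ pu for 5 h and $d=1$ pu for 1 h. These are followed by $d=-1.1$ pu for 6 h. The second half repeats the first with reversed signs. The total deficit is $34.6$ pu h per period.

### B. Closed-loop operation

The original battery serves all repetitions and misses only $0.6$ pu h of the final deficit.

With $\chi_2=1$, each repetition in the first half stores $0.5$ pu h in each unit. The new unit returns only $0.1$ pu h during the peak, so the generator supplies $14\cdot0.4=5.6$ pu h. In the second half, the new unit loses $0.4$ pu h per repetition. It enters the final deficit with $0.4$ pu h, which leaves another $0.2$ pu h to the generator.

With $\chi_2=0.1$, the whole scenario is served. In all cases the period ends with empty storage, so the values in Table I recur.

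**Table I. Energy per period in pu h.**

| Storage | Delivered by storage | Conventional, above minimum |
|---|---|---|
| None | 0 | 34.6 |
| Unit 1 | 34.0 | 0.6 |
| Units 1 and 2, gains by capacity | 28.8 | 5.8 |
| Units 1 and 2, rated sharing | 34.6 | 0 |

With gains tuned by capacity, doubling the installed capacity removes about 15% of the saving. The bound (10) for these units is 20%.

## VI. Conclusion

In the lossless, always-on model, an additional droop-controlled battery can increase fuel consumption in every period. Under linear droop, it can remove up to half of the storage throughput. Among continuous, memoryless local laws for units with a common ratio of charging to discharging power, sharing by rated power is the only way to exclude a cost increase for all unit sizes and sampling times. With two such ratios, no law of this kind does so.

A safe law need not be the cheapest for a given fleet. In the simulations of [7], sharing by rated power leaves at least twice as much energy unserved as leveling the remaining discharge times. Two questions remain open: whether a state-dependent law can keep the cost increase bounded in time, and how the results change with storage losses and unit commitment.
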